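# Calibrated pooling in likelihood-free inference under unknown dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pooling several low-dimensional likelihood-free posteriors avoids a single analysis of all the summary statistics. The accuracy of the pool depends on cross-covariances that no component reports, and existing methods estimate them, ignore them, or assume the worst. We show that the uncertainty of the pool can be obtained from the component means and variances alone, by subtracting the disagreement between the means from the average variance. In the usual Gaussian limit, the resulting region has guaranteed coverage for any number of components, any parameter dimension and any dependence. For each dependence structure we determine, up to dimension-free constants, the smallest region that any procedure with this guarantee can report, and we show that subtraction with suitable weights attains it. For a scalar parameter we give a necessary and sufficient condition for pooling to reproduce the joint analysis. We also construct a single interval that is always valid and that recovers the joint posterior when the components are sufficiently diverse.

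## 1 Introduction

Many statistical models can be simulated although their likelihoods cannot be evaluated. Likelihood-free inference (LFI) treats such models by comparing observed and simulated summary statistics. Standard methods include approximate Bayesian computation (ABC; Sisson et al., 2018) and Bayesian synthetic likelihood (BSL; Price et al., 2018). Their cost grows quickly with the number of summaries (Blum, 2010).

Frazier, Drovandi, Kock and Nott (2022), hereafter FDKN, propose to analyse small sets of summaries separately and pool the posteriors. They show that the mean of a linear pool of two posteriors can improve on both components. Their theory concerns point estimation, and it leaves open what uncertainty the pool should report. The variance of a linear pool is never below that of its best component, however accurate its mean has become. The correct variance involves the cross-covariances between the analyses, and FDKN find that weights based on estimates of these perform poorly.

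It would seem that, without the cross-covariances, one must allow for perfect dependence and give up the gain. We show that this is false, and we determine how much of the gain can be kept. There are three contributions.

Firstly, we construct a region from the component means and variances that is valid under every dependence structure (Theorem 1). For a scalar parameter, let $W$ be the weighted average of the posterior variances, and let $\hat\theta$ and $B$ be the weighted mean and variance of the posterior means. Then
$$\hat\theta\pm\sqrt{(1+1/\alpha)\,|W-B|}$$
has coverage at least $1-\alpha$. It can be shorter than the interval of every component by an arbitrarily large factor.

Secondly, we find the smallest size that any universally valid region can have at each given dependence structure (Theorem 2). The upper and lower bounds agree up to constants that depend only on the level.

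Lastly, we characterize when a universally valid interval can match the joint analysis with no loss, even in the constant (Theorem 3). We give one interval that achieves this without knowledge of the dependence, under a condition whose rate cannot be improved in general (Theorems 4 and 5).

Section 2 introduces the method and discusses earlier work. Section 3 establishes validity and optimality, with examples. Section 4 treats recovery of the joint posterior, and Section 5 concludes. The main proofs are in the Appendix.

## 2 Likelihood-free inference and unknown dependence

### 2.1 Pooled posteriors

We observe a sample of size $n$ and wish to infer $\theta\in\mathbb R^d$. For $j=1,\dots,k$, an LFI algorithm applied to summaries $S_j$ returns a posterior with mean $\bar\theta_j$ and covariance $\bar\Sigma_j$. The algorithms may differ, and the sets of summaries may overlap or be nested.

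For $d=1$, the linear pool has variance $W+B$. The recentred pool of FDKN has variance $W$. Both have mean $\hat\theta$.

### 2.2 Combining analyses without cross-covariances

The established way to handle unknown cross-covariances is to bound the variance in the worst case. Covariance intersection (Julier and Uhlmann, 1997) does this, and Trumpf et al. (2025) study its optimality among conservative linear rules. Leonardos and Daniilidis (2016) treat minimax linear fusion. Cocci and Plagborg-Møller (2021) derive sharp worst-case standard errors under the same joint normality assumption that we use. For a scalar parameter, their optimal procedure selects the single best component. In all these methods, the reported uncertainty does not depend on the observed disagreement.

The identity from which we start is the ambiguity decomposition of Krogh and Vedelsby (1995). The variance estimate $W-B$ appears in within-cluster resampling (Hoffman et al., 2001) and multiple outputation (Follmann et al., 2003), where a known resampling scheme generates the dependence. Efron (2007) relates correlation to the width of a histogram of $z$-values. To our knowledge, validity under arbitrary dependence and the optimality results below are new.

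### 2.3 Combining information: subtracting disagreement

Write $X_j$ and $\Sigma_j$ for generic component means and covariances, and $\|x\|_H^2=x^\top Hx$. *Weights* are symmetric $d\times d$ matrices $M_1,\dots,M_k$ whose sum $H$ is positive definite. They are *nonnegative* if every $M_j\succeq0$. Define
$$\hat\theta_M=H^{-1}\sum_jM_jX_j,\qquad W_M=\sum_j\operatorname{tr}M_j\Sigma_j,$$
$$B_M=\sum_j(X_j-\hat\theta_M)^\top M_j(X_j-\hat\theta_M),\qquad G_M=W_M-B_M.$$
The choice $M_j=\omega_jH$ gives the mean of a linear pool. When $d=1$ we normalize $H=1$ and write $w_j$ for $M_j$. We drop the subscript $M$ when no confusion can result.

The loss $R_M=\|\hat\theta_M-\theta\|_H^2$ satisfies
$$\sum_j(X_j-\theta)^\top M_j(X_j-\theta)=R_M+B_M.\tag{2.1}$$
If each $\Sigma_j$ is the mean squared error matrix of $X_j$, then $\mathbb E G_M=\mathbb E R_M$. Among calibrated analyses, disagreement is therefore evidence that errors cancel in the average. This suggests the region
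$$\mathcal C_M(c)=\{\theta:\ \|\hat\theta_M-\theta\|_H^2\le c\,|G_M|\}.\tag{2.2}$$

## 3 Optimality of calibrated pools

Throughout, $C$ denotes a universal constant whose value may change, and $z_\alpha$ satisfies $P\{|N(0,1)|>z_\alpha\}=\alpha$.

### 3.1 Asymptotic framework

**Assumption 1.** The stacked vector of errors $\sqrt n(\bar\theta_j-\theta_0)$, $j\le k$, converges weakly to $N(0,V)$. The diagonal blocks $\Sigma_j$ of $V$ are positive definite, while $V$ may be singular.

**Assumption 2.** For each $j$, $n\bar\Sigma_j\to\Sigma_j$ in probability.

This is the compatible case of FDKN. Primitive conditions are given by Frazier et al. (2018) and Li and Fearnhead (2018) for ABC, and by Frazier et al. (2023) for BSL.

The assumptions lead to the limit experiment
$$X=D\theta+\varepsilon,\qquad\varepsilon\sim N(0,V),\qquad D=(I_d,\dots,I_d)^\top.\tag{3.1}$$
The $\Sigma_j$ are known, and $V$ ranges over the set $\mathcal V$ of all positive semidefinite matrices with these diagonal blocks. Only one vector $X$ is observed. The experiment arises exactly for a Gaussian location simulator with a flat prior, so lower bounds in (3.1) are lower bounds for LFI. Our theorems are stated in (3.1). In particular, limits in $k$ are taken after the limit in $n$.

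**Definition (Honesty).** A region is *honest* at level $1-\alpha$ if it contains $\theta$ with probability at least $1-\alpha$ for all $\theta\in\mathbb R^d$ and all $V\in\mathcal V$.

Two quantities govern the results:
$$v_M=\mathbb E_VR_M,\qquad s_M=\{\operatorname{Var}_V B_M\}^{1/2}.$$

### 3.2 Validity under any dependence

**Theorem 1.** *Let $k$, $d$ and $\alpha\in(0,1)$ be arbitrary.*

*(i) For nonnegative weights, $\mathcal C_M(1+1/\alpha)$ is honest at level $1-\alpha$. This remains true if $W_M$ is replaced by any larger constant.*

*(ii) For arbitrary weights, $\mathcal C_M(C/\alpha^3)$ is honest at level $1-\alpha$.*

The estimate $G_M$ need not be consistent, or even positive. Validity holds because $G_M$ is a quadratic polynomial in Gaussian variables, and such a polynomial is rarely much closer to zero than its mean is.

The last sentence of (i) allows components that overstate their variances, as ABC with a nonvanishing scaled tolerance can. Independent Gaussian Monte Carlo error in a posterior mean is handled by adding its covariance to $\Sigma_j$.

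**Corollary 1.** *Under Assumptions 1–2, compute $\mathcal C_M(1+1/\alpha)$ from $(\bar\theta_j,\bar\Sigma_j)$, using estimated weights that converge in probability to fixed nonnegative weights. Its coverage has limit inferior at least $1-\alpha$.*

This includes the weight $\widehat\omega$ of FDKN.

### 3.3 The smallest honest region

Fix a loss matrix $H_0\succeq0$. A singular $H_0$ allows for nuisance parameters. Consider all procedures that report a ball $\{\theta:\|a(X)-\theta\|_{H_0}\le r(X)\}$, where $a$ and $r\in[0,\infty]$ are measurable. The *size* of a procedure at $V$ is its largest median radius,
$$\inf\Big\{r_0>0:\ \inf_\theta P_{\theta,V}\{r(X)\le r_0\}\ge\tfrac12\Big\}.$$

Let $r^\star_\alpha(V)$ be the infimum of this size over all honest procedures. A competitor may thus be designed for the particular $V$, but it must remain valid for all others. Cai et al. (2013) use a benchmark of this kind in shape-constrained regression. Define
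$$\rho^2(V)=\inf\Big\{v_M+s_M:\ M\text{ weights with }\textstyle\sum_jM_j\succeq H_0\Big\}.$$

**Theorem 2.** *For all $k$, $d$, $H_0$, $V\in\mathcal V$ and $\alpha\le1/4$,*
$$\frac{\rho(V)}{56}\ \le\ r^\star_\alpha(V)\ \le\ C\alpha^{-3/2}\rho(V).$$
*The upper bound is achieved within the family (2.2).*

Thus the cost of not knowing the dependence is the standard deviation of the disagreement, added to the risk. No other use of the component means and variances does better by more than a constant factor.

For $d=1$ and $H_0=1$ the answer is explicit. Let $V\circ V$ be the entrywise square of $V$. The left side of (2.1) has variance $2w^\top(V\circ V)w$, and $R$ has variance $2v^2$. The triangle inequality therefore gives, within a factor of three,
$$\rho^2(V)\asymp\inf_{\sum w_j=1}\Big[w^\top Vw+\{w^\top(V\circ V)w\}^{1/2}\Big].\tag{3.2}$$

The best weights depend on $V$. They can be chosen from independent pilot simulations, and an error in that choice affects only the size of the region. For a large class of dependence structures no choice is needed.

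**Corollary 2.** *Let $H_0\succ0$, and suppose that $V$ is invariant under a transitive group of permutations of the components. Then the equal weights $M_j=H_0/k$ satisfy $v_M+s_M\le\sqrt8\,\rho^2(V)$. Hence one region is optimal up to constants at all such $V$ simultaneously.*

Some restriction is necessary. Appendix A.4 shows that no single procedure has size $O(\rho(V))$ at every $V$.

### 3.4 Examples

#### 3.4.1 Example: equally correlated analyses

Let $d=1$, with unit variances and common correlation $\tau\in[0,1/2]$. Equal weights give $v=\tau+(1-\tau)/k$ and $B\sim(1-\tau)\chi^2_{k-1}/k$. By Corollary 2,
$$\rho^2\asymp\tau+k^{-1/2}.$$
The honest interval has the same order as the joint interval when $\tau\gtrsim k^{-1/2}$. Below this, its length is of order $k^{-1/4}$, which recalls the fourth-root bound of Li (1989) in nonparametric regression.

For $\tau=0$, $k=10^4$ and $\alpha=0.05$, the median half-length in Theorem 1(i) is about $0.45$. The worst-case interval and the recentred pool give $1.96$, and the linear pool gives about $2.77$. For small $k$, the best single component is already optimal up to a constant.

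#### 3.4.2 Example: how many summaries should each analysis use?

Suppose that $p$ summaries are independent $N(\theta,1)$, so the joint posterior variance is $1/p$. Run one analysis on each subset of size $h\le p/2$. With equal weights, $v=1/p$ and $B\sim(1/h-1/p)\chi^2_{p-1}/(p-1)$. Corollary 2 gives
$$\rho^2\asymp\frac1p+\frac1{h\sqrt p}.$$
Honest pooling matches the order of the joint analysis if and only if $h\gtrsim\sqrt p$.

For $h\ge\sqrt p$, it is enough to use $p$ independent random subsets. The overlap of two subsets has mean $h^2/p$ and second moment at most $h^4/p^2+h^2/p$. Consequently $w^\top Vw$ and $w^\top(V\circ V)w$ have means at most $2/p$ and $3/p^2$.

### 3.5 Incompatible summaries

Subtraction relies on calibrated components, but gross incompatibility widens the region.

**Corollary 3.** *Fix nonnegative weights. Suppose that $\bar\theta_j\to\theta_0+\beta_j$ and $\bar\Sigma_j\to0$ in probability, where $\sum_j\beta_j^\top M_j\beta_j>0$. If $\sum_{j:\beta_j=0}M_j\succeq\alpha H$, then $\mathcal C_M(1+1/\alpha)$ contains $\theta_0$ with probability tending to one.*

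The compatible components need not be identified. The result concerns fixed biases and gives no protection against biases of order $n^{-1/2}$.

## 4 Recovering the joint posterior

We now take $d=1$ and $H_0=1$, and write $\sigma_j^2=\Sigma_j$. The intervals below can be applied to any scalar linear function of a vector parameter.

If $V$ were known, the flat-prior posterior given all of $X$ would be $N(\theta_\star,v_\star)$. Here $\theta_\star$ is the best linear unbiased estimator and $v_\star$ is its variance. We call this the *joint analysis*. Consider a sequence of experiments (3.1) with $v_\star>0$, in which $k$ and $V$ may vary. Intervals $I$ *reproduce the joint analysis* along the sequence if, for every $\delta>0$,
$$\inf_\theta P_{\theta,V}\big\{I\subset[\theta_\star\pm(1+\delta)z_\alpha\sqrt{v_\star}]\big\}\to1.$$

**Theorem 3.** *Fix $\alpha\in(0,1)$. Honest intervals that reproduce the joint analysis along a given sequence exist if and only if $\rho^2(V)/v_\star\to1$.*

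### 4.1 A single interval

The intervals in Theorem 3 are designed for the given sequence. To avoid this, the data must also tell us whether $G$ is an accurate estimate of $v$. The third and fourth moments of the posterior means supply that information.

For nonnegative weights, put $e_j=X_j-\hat\theta$ and define
$$K_3=\sum_jw_j(e_j^3-3\sigma_j^2e_j),\qquad K_4=\sum_jw_j(e_j^4-6\sigma_j^2e_j^2+3\sigma_j^4)-3G^2,$$
$$\Delta=\big(|K_4|+W^{1/2}|K_3|\big)^{1/2},\qquad\hat v=|G|+L\big(|G|^{3/4}\Delta^{1/4}+\Delta\big).$$
Let $\sigma^2=\max_j\sigma_j^2$.

**Theorem 4.** *There is a constant $L$, depending only on $\alpha$, such that $\hat\theta\pm z_\alpha\sqrt{\hat v}$ is honest at level $1-\alpha$ for every $k$ and all nonnegative weights. Moreover, $\hat v/v\to1$ in probability along any sequence with $\sigma^2s/v^2\to0$.*

The pooled posterior $N(\hat\theta,\hat v)$ can then recover an analysis that was never run. Let $\theta+Z$ be the limiting posterior mean based on all the summaries, or on the full likelihood, and let $v_0$ be its variance. For regular components, efficiency makes $Z$ independent of the differences $\zeta_j=\varepsilon_j-Z$ (Hájek, 1970).

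**Corollary 4.** *Suppose that $\varepsilon_j=Z+\zeta_j$, where $Z\sim N(0,v_0)$ is independent of the centred Gaussian vector $\zeta$. Put $\kappa=\sum_{i,j}w_iw_j\operatorname{Cov}(\zeta_i,\zeta_j)^2$. If $\sigma^2\sqrt\kappa/v_0^2\to0$, then the total variation distance between $N(\hat\theta,\hat v)$ and $N(\theta+Z,v_0)$ tends to zero in probability.*

The condition says that the inefficiencies of the components are weakly correlated on average. It need not be verified, since the interval keeps its coverage when the condition fails.

### 4.2 Example: equally correlated analyses, continued

In Section 3.4.1, Theorem 4 with equal weights reproduces the joint analysis whenever $\tau k^{1/4}\to\infty$. This threshold is sharp.

**Theorem 5.** *Suppose that $k^{-1/2}\ll\tau_k\ll k^{-1/4}$. No sequence of honest intervals reproduces the joint analysis along all sequences of correlations in $[\tau_k/2,3\tau_k/2]$.*

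There are therefore three regimes when $\tau$ is unknown.

| Correlation | Best honest interval |
|---|---|
| $\tau\lesssim k^{-1/2}$ | Length of order $k^{-1/4}$ |
| $k^{-1/2}\ll\tau\ll k^{-1/4}$ | Same order as the joint interval, but cannot reproduce it |
| $\tau\gg k^{-1/4}$ | Asymptotically equal to the joint interval |

## 5 Discussion

Separate LFI analyses contain information about their own dependence, and it can be used without sacrificing coverage. The quantity $\rho(V)$ determines both the size of the best honest region and, in the scalar case, whether pooling can replace the joint analysis.

The proofs of Theorems 1 and 2 use only that $D$ has full column rank. They therefore also apply to components that identify only part of $\theta$, and to the moment-matching problem of Cocci and Plagborg-Møller (2021). Theorem 1(ii) holds for any log-concave error vector with the stated second moments.

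There are limitations. Large gains require many components and accurate posterior variances: if $W$ is known only to within $\delta$, then $|G|$ should be replaced by $|G|+\delta$. We have not optimized the constants in Theorems 1(ii) and 4, and Theorem 1(i) is the version ready for direct use. Discrepancy-based posteriors are covered only when they satisfy Assumptions 1–2.

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 6:170–176.

Blum, M. G. B. (2010). Approximate Bayesian computation: a nonparametric perspective. *JASA*, 105:1178–1187.

Cai, T. T., Low, M. G., and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. *Ann. Statist.*, 41:722–750.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 8:233–248.

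Chen, J. and Rubin, H. (1986). Bounds for the difference between median and mean of gamma and Poisson distributions. *Statist. Probab. Lett.*, 4:281–283.

Cocci, M. D. and Plagborg-Møller, M. (2021). Standard errors for calibrated parameters. arXiv:2109.08109.

Efron, B. (2007). Correlation and large-scale simultaneous significance testing. *JASA*, 102:93–103.

Follmann, D., Proschan, M., and Leifer, E. (2003). Multiple outputation: inference for complex clustered data by averaging analyses from independent data. *Biometrics*, 59:420–429.

Frazier, D. T., Drovandi, C., Kock, L., and Nott, D. J. (2022). Pooling information in likelihood-free inference. arXiv:2212.02658.

Frazier, D. T., Martin, G. M., Robert, C. P., and Rousseau, J. (2018). Asymptotic properties of approximate Bayesian computation. *Biometrika*, 105:593–607.

Frazier, D. T., Nott, D. J., Drovandi, C., and Kohn, R. (2023). Bayesian inference using synthetic likelihood: asymptotics and adjustments. *JASA*, 118:2821–2832.

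Hájek, J. (1970). A characterization of limiting distributions of regular estimates. *Z. Wahrsch. Verw. Gebiete*, 14:323–330.

Hoffman, E. B., Sen, P. K., and Weinberg, C. R. (2001). Within-cluster resampling. *Biometrika*, 88:1121–1134.

Julier, S. J. and Uhlmann, J. K. (1997). A non-divergent estimation algorithm in the presence of unknown correlations. *Proc. American Control Conference*.

Krogh, A. and Vedelsby, J. (1995). Neural network ensembles, cross validation, and active learning. *Advances in Neural Information Processing Systems 7*.

Leonardos, S. and Daniilidis, K. (2016). A game-theoretic approach to robust fusion and Kalman filtering under unknown correlations. arXiv:1610.01045.

Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Ann. Statist.*, 17:1001–1008.

Li, W. and Fearnhead, P. (2018). On the asymptotic efficiency of approximate Bayesian computation estimators. *Biometrika*, 105:285–299.

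Price, L. F., Drovandi, C. C., Lee, A., and Nott, D. J. (2018). Bayesian synthetic likelihood. *J. Comput. Graph. Statist.*, 27:1–11.

Sisson, S. A., Fan, Y., and Beaumont, M. (2018). *Handbook of Approximate Bayesian Computation*. Chapman and Hall/CRC.

Székely, G. J. and Bakirov, N. K. (2003). Extremal probabilities for Gaussian quadratic forms. *Probab. Theory Related Fields*, 126:184–202.

Trumpf, J., Zamani, B., and Manzie, C. (2025). Conservative fusion of unbiased partial state estimates: CI is optimal. arXiv:2507.16216.

Yamazato, M. (1978). Unimodality of infinitely divisible distribution functions of class L. *Ann. Probab.*, 6:523–531.

## Appendix A: Proofs of main results

The letters $g,g_1,g_2,\dots$ denote independent standard normal variables. We use four published results.

**(F1)** There is a universal $C_0$ such that, if $f$ is a polynomial of degree at most $q$ in a log-concave random vector and $\|f\|_2>0$, then $P(|f|\le x\|f\|_2)\le C_0qx^{1/q}$ for all $x>0$ (Carbery and Wright, 2001).

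**(F2)** A finite sum $Y=\sum\lambda_ig_i^2$ with $\lambda_i>0$ satisfies $P(Y>\mathbb EY)\le1/2$. Indeed, $P(Y\le\mathbb EY)\ge\inf_mP(\chi^2_m\le m)$ (Székely and Bakirov, 2003), and the median of a gamma law is below its mean (Chen and Rubin, 1986).

**(F3)** Such a sum is self-decomposable, and hence unimodal (Yamazato, 1978).

**(F4)** If $Y$ is centred Gaussian, then $P(\|Y+b\|\le r)\le P(\|Y\|\le r)$ for every seminorm and every $b$ (Anderson, 1955).

### A.1 Validity

We repeatedly use the fact that weighting the law of $g_i^2$ by $g_i^2$ turns it into $\chi^2_3$. With an independent $\chi^2_2$ variable, this gives
$$\mathbb E\Big\{g_i^2\,\phi\Big(\sum_l\lambda_lg_l^2\Big)\Big\}=\mathbb E\,\phi\Big(\sum_l\lambda_lg_l^2+\lambda_i\chi^2_2\Big).\tag{A.1}$$

**Lemma 1.** *Let $Q=\sum_i\lambda_ig_i^2$ with all $\lambda_i>0$. Let $\lambda$ be zero or one of the $\lambda_i$, and let $p$ be the density of the independent sum $Y=Q+\lambda\chi^2_2$. Then $(x-\mathbb EQ)\,p(x)\le1/2$ for all $x>\mathbb EQ$.*

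*Proof.* We first show that $p$ is nonincreasing on $[\mathbb EY,\infty)$. Write $Y=\sum\mu_lg_l^2$ with $\mu_l>0$. By (A.1), $xp(x)=\sum\mu_lp_l(x)$, where $p_l$ is the density of $Y+\mu_l\chi_2^2$. These densities are continuous on $(0,\infty)$, and $p_l\le\sup p$. Evaluating the identity at a positive mode shows that the mode is at most $\sum\mu_l=\mathbb EY$. The claim follows from (F3).

Put $u=x-\mathbb EQ$. If $u\le2\lambda$, then $Y$ has an independent summand $\lambda\chi^2_3$, whose density is at most $(2\pi e)^{-1/2}/\lambda$. Hence $up(x)\le2(2\pi e)^{-1/2}<1/2$.

If $u>2\lambda$, then $x>\mathbb EY$, and monotonicity gives
$$(u-2\lambda)p(x)\le P(\mathbb EY<Y\le x).$$
Since $\lambda\chi_2^2$ is exponential with mean $2\lambda$,
$$2\lambda p(x)=P(Q\le x<Y)\le P(Y>x).$$
Adding these inequalities and using (F2) completes the proof. ∎

*Proof of Theorem 1.* If $v=0$, then $R=0$ and there is nothing to prove. Assume $v>0$.

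(i) Both $R$ and $B$ are nonnegative quadratic forms in a standard Gaussian vector. We use only this and the inequality $W\ge\mathbb EB+v$. Let $\phi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[h,\infty)$. For $|u|<1$, define
$$F(u)=\mathbb E\phi(B+uR-W).$$

Fix $u$ and choose orthonormal coordinates in which $B+uR=\sum\lambda_ig_i^2$. The diagonal entries $R_{ii}$ and $B_{ii}$ of the two forms are nonnegative, with sums $v$ and $\mathbb EB$. By sign symmetry, the off-diagonal entries of $R$ do not contribute to $F'(u)=\mathbb E\{R\,\phi'(B+uR-W)\}$. Thus (A.1) gives
$$F'(u)=\sum_iR_{ii}\,\mathbb E\phi'\Big(\sum_l\lambda_lg_l^2+\lambda_i\chi^2_2-W\Big).\tag{A.2}$$

Let $Q=\sum_{\lambda_l>0}\lambda_lg_l^2$ and $u_+=\max(u,0)$. If $Q=0$, every term in (A.2) vanishes. Otherwise, since $\lambda_l=B_{ll}+uR_{ll}$,
$$\mathbb EQ\le\mathbb EB+u_+v\le W-(1-u_+)v.$$
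In each expectation in (A.2), condition on the terms with negative coefficients. Because $\phi'$ is a probability density on $[0,h]$, what remains is an average of the density of $Q+(\lambda_i)_+\chi^2_2$ over points $x\ge W$. Lemma 1 bounds it by $1/\{2(1-u_+)v\}$. Hence $F'(u)\le1/\{2(1-u_+)\}$.

Integrate over $[-t,t]$, where $0<t<1$, and let $h\downarrow0$. This yields
$$P(|W-B|<tR)\le P(B-tR\le W<B+tR)\le\frac{t-\log(1-t)}2\le\frac t{1-t}.$$
Taking $t=\alpha/(1+\alpha)$ proves (i).

(ii) We have $\|G\|_2\ge\mathbb EG=v$. Markov's inequality and (F1) give
$$P(R>c|G|)\le P\Big(R>\frac{2v}\alpha\Big)+P\Big(|G|\le\frac{2v}{\alpha c}\Big)\le\frac\alpha2+2C_0\Big(\frac2{\alpha c}\Big)^{1/2}.$$
Take $c=32C_0^2/\alpha^3$. ∎

*Proof of Corollary 1.* The sample versions of $(R,G)$, multiplied by $n$, converge weakly to their versions in (3.1). On the boundary $R=c|G|$, one of the homogeneous quadratic forms $B\pm R/c$ equals $W>0$. This event has probability zero, so the coverage converges to that in (3.1). ∎

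*Proof of Corollary 3.* Let $b$, $R$ and $B$ be the probability limits of $\hat\theta-\theta_0$, the loss and the disagreement. Then $Hb=\sum_{\beta_j\ne0}M_j\beta_j$ and $R+B=\sum\beta_j^\top M_j\beta_j>0$. By Cauchy–Schwarz, $R^2\le(1-\alpha)R(R+B)$. Thus $B\ge\alpha(R+B)>0$, and $R<(1+1/\alpha)B$. Since $W\to0$, the result follows. ∎

### A.2 Optimality

Write $M=\operatorname{diag}(M_1,\dots,M_k)$, so that $H=D^\top MD$. Fix $V$, put $D^+=(D^\top D)^{-1}D^\top$, and decompose
$$\varepsilon=Dy+U\xi,\qquad y=D^+\varepsilon,\qquad\xi\sim N(0,I_m),\qquad D^+U=0.$$
The vectors $y$ and $\xi$ may be correlated, and $m=0$ is allowed. For any weights,
$$B_M=\min_{x\in\mathbb R^d}(Dx+U\xi)^\top M(Dx+U\xi)=\xi^\top Q_M\xi$$
for a symmetric matrix $Q_M$. Consequently $v_M=W_M-\operatorname{tr}Q_M$ and $s_M=\sqrt2\|Q_M\|_F$. Define
$$f(M)=v_M+s_M/\sqrt8,\qquad\Lambda=\inf\{f(M):H\succ0,\ H\succeq H_0\}.$$
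Then $\rho^2/\sqrt8\le\Lambda\le\rho^2$.

A *perturbation* is a vector
$$\varepsilon'=D(y'+Y)+U\xi',$$
where $(y',\xi')$ is centred Gaussian, $\operatorname{Cov}\xi'=I+A$ with $\|A\|_F\le1/2$, and $Y\sim N(0,\Gamma)$ is independent of $(y',\xi')$. The term $Y$ is an error shared by all components, so it cannot be seen in their disagreement.

Minimize first over $y'$, at $y'=-H^{-1}D^\top MU\xi'$, and then over $A$. This gives
$$\min_{\varepsilon':\,\Gamma=0}\mathbb E(\varepsilon'^\top M\varepsilon')=\operatorname{tr}Q_M-\tfrac12\|Q_M\|_F=W_M-f(M).\tag{A.3}$$

**Lemma 2.** *There is a perturbation with covariance $V'\in\mathcal V$ and $\operatorname{tr}H_0\Gamma\ge\Lambda$.*

*Proof.* Let $\mathcal K$ be the set of pairs $(\Phi,x)$ such that, for some perturbation, $\Phi=(\Phi_1,\dots,\Phi_k)$ lists the diagonal blocks of $\operatorname{Cov}\varepsilon'$ and $x\le\operatorname{tr}H_0\Gamma$.

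The list $\Phi$ is linear in the pair $(\operatorname{Cov}(y',\xi'),\Gamma)$, which ranges over a closed convex set. Hence $\mathcal K$ is convex. If $\Phi$ is bounded, then so is $\operatorname{Cov}(D^+\varepsilon')=\operatorname{Cov}y'+\Gamma$, and therefore so is the pair. It follows that $\mathcal K$ is closed. Taking $\varepsilon'=\varepsilon$ shows that $(\Sigma,0)\in\mathcal K$, where $\Sigma=(\Sigma_1,\dots,\Sigma_k)$.

Suppose that $(\Sigma,\Lambda)\notin\mathcal K$, so that $\Lambda>0$. By strict separation, there are symmetric matrices $M_j$, a number $\mu$ and $\eta>0$ such that
$$\mu x-\sum_j\operatorname{tr}M_j\Phi_j\le\mu\Lambda-W_M-\eta\qquad\text{on }\mathcal K.\tag{A.4}$$
Evaluation at $(\Sigma,0)$ gives $\mu>0$, and we normalize $\mu=1$. Letting $\Gamma$ grow along an arbitrary positive semidefinite ray shows that $D^\top MD\succeq H_0$.

Now replace $M$ by $M+\delta I$ for small $\delta>0$. The left side of (A.4) does not increase, so (A.4) still holds with $\eta/2$ in place of $\eta$. We now also have $H\succ0$. Apply (A.4) with $x=0$ to the minimizer in (A.3). This gives $f(M)\le\Lambda-\eta/2$, contradicting the definition of $\Lambda$. ∎

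**Lemma 3.** *Let $Y$ be as in Lemma 2 and let $(a,r)$ be honest. For $r_0>0$, put $\beta=\sup_\theta P_{\theta,V}\{r(X)>r_0\}$. Then*
$$P(\|Y\|_{H_0}\le r_0)\ge1-\alpha-\min\{\beta+1/5,\ \sqrt{2\beta}\}.$$

*Proof.* Draw $\theta$ from the uniform law $\pi_T$ on a Euclidean ball of radius $T$, and let $T\to\infty$. Shifting $\pi_T$ by a fixed vector changes it by $o(1)$ in total variation. Dominated convergence then gives two approximations in total variation.

- Under $V$, we have $X=Dt+U\xi$ with $t=\theta+y$. The law of $(t,\xi)$ is within $o(1)$ of $\pi_T\otimes N(0,I)$.
- Under $V'$, we have $X=Dt+U\xi'$ with $t=\theta+y'+Y$. The law of $(t,y',\xi',Y)$ is within $o(1)$ of the law in which $t\sim\pi_T$ is independent of the other variables.

The likelihood ratio of $N(0,I+A)$ with respect to $N(0,I)$ has second moment
$$\det(I-A^2)^{-1/2}\le(1-\|A\|_F^2)^{-1/2}\le2/\sqrt3.$$
The total variation distance between these laws is therefore at most $\frac12(2/\sqrt3-1)^{1/2}<1/5$. Using this bound, or Cauchy–Schwarz directly,
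$$P_{V'}\{r(X)>r_0\}\le\min\{\beta+1/5,\sqrt{2\beta}\}+o(1).$$

Under $V'$, we also have $a(X)-\theta=\{a(Dt+U\xi')-t+y'\}+Y$. In the approximating law, the term in braces is independent of $Y$. By (F4),
$$P_{V'}\{\|a(X)-\theta\|_{H_0}\le r_0\}\le P(\|Y\|_{H_0}\le r_0)+o(1).$$
Honesty at $V'$ requires the left sides of the last two displays to sum to at least $1-\alpha$. ∎

*Proof of Theorem 2.* If $H\succeq H_0$, the region in Theorem 1(ii) lies in an $H_0$-ball of squared radius $C\alpha^{-3}|G_M|$. Since $\mathbb E|G_M|\le v_M+s_M$, Markov's inequality proves the upper bound.

For the lower bound, suppose that an honest procedure has $\beta\le1/2$ at $r_0$. Lemma 3 gives $P(\|Y\|_{H_0}\le r_0)\ge1/20$. On the other hand,
$$P(\|Y\|_{H_0}\le r_0)\le e^{1/2}\,\mathbb E\exp\Big(-\frac{\|Y\|_{H_0}^2}{2r_0^2}\Big)\le e^{1/2}\Big(1+\frac{\operatorname{tr}H_0\Gamma}{r_0^2}\Big)^{-1/2}.$$
Hence $r_0\ge\sqrt\Lambda/(20\sqrt e)\ge\rho/56$. ∎

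*Proof of Corollary 2.* By (A.3), $f$ is a supremum of linear functions of $M$, so it is convex. It is invariant under the group, and averaging over the group gives $f(M)\ge f(H/k,\dots,H/k)$.

With equal weights, $R$ and $B$ are nonnegative quadratic forms that increase with $H$. The mean and variance of such a form increase with the form. Thus $\Lambda=f(H_0/k,\dots,H_0/k)$, and at these weights $v+s\le\sqrt8\Lambda\le\sqrt8\rho^2$. ∎

### A.3 Recovery of the joint posterior

*Proof of Theorem 3.* For any weights, the Gauss–Markov theorem gives
$$v_w=v_\star+\operatorname{Var}(\hat\theta_w-\theta_\star).\tag{A.5}$$
It follows that $\rho^2\ge v_\star$ and $\Lambda\ge v_\star+(\rho^2-v_\star)/\sqrt8$.

Suppose that honest intervals reproduce the joint analysis. Apply Lemma 3 with $r_0=(1+\delta)z_\alpha\sqrt{v_\star}$, for which $\beta\to0$. We obtain $P(|Y|\le r_0)\ge1-\alpha-o(1)$, where $\operatorname{Var}Y\ge\Lambda$. Hence $\limsup\Lambda/v_\star\le(1+\delta)^2$ for every $\delta>0$, and $\rho^2/v_\star\to1$.

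Conversely, suppose that $\rho^2/v_\star\to1$. Choose weights with $v/v_\star\to1$ and $s/v\to0$, both evaluated at the given $V$. Choose positive $\delta\to0$ with $s/(\delta v)\to0$, and put $K=(2C_0/\alpha)^2$. Report
$$\hat\theta_w\pm z_\alpha\sqrt{(1+K\delta)v}\qquad\text{if }|G-v|\le\delta v,$$
and report $\mathbb R$ otherwise. By Chebyshev's inequality and (A.5), this reproduces the joint analysis.

To check honesty, let $v'$ be the variance of $\hat\theta_w$ under any member of $\mathcal V$. If $v'\le(1+K\delta)v$, the error probability is at most $\alpha$. Otherwise $\|G-v\|_2\ge v'-v>K\delta v$. By (F1), the bounded interval is then reported with probability at most $2C_0K^{-1/2}=\alpha$. ∎

**Lemma 4.** *For nonnegative scalar weights,*
$$s^2\le\|K_4\|_2+W^{1/2}\|K_3\|_2,\qquad\mathbb E\Delta^2\le C\sigma^2s.$$

*Proof.* Let $e_0=\hat\theta-\theta$, and define
$$b_j=\operatorname{Cov}(e_0,e_j),\qquad c_{ij}=\operatorname{Cov}(e_i,e_j),\qquad\gamma=\sum_jw_jb_j^2.$$
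Since $\sum w_je_j=0$ and $\varepsilon_j=e_0+e_j$, we have
$$\sum_jw_jb_j=0,\qquad a_j:=c_{jj}-\sigma_j^2=-v-2b_j,\qquad s^2=2\sum_{i,j}w_iw_jc_{ij}^2.$$
Gaussian moment formulas give
$$\mathbb E(e_0K_3)=3\sum_jw_ja_jb_j=-6\gamma,$$
$$\mathbb EK_4=3\sum_jw_ja_j^2-3(v^2+s^2)=12\gamma-3s^2.$$
Therefore
$$3s^2=-\mathbb E(K_4+2e_0K_3).$$
The first claim follows from Cauchy–Schwarz and $v\le W$.

For the second claim, note that $v\le W\le\sigma^2$, $s\le\sqrt2\,\mathbb EB\le\sqrt2\sigma^2$, and $|c_{ij}|,|a_j|\le4\sigma^2$. Let $h_l(e_j)$ be the monic Hermite polynomial of degree $l$ for variance $c_{jj}$. It has mean zero, and $\mathbb E\{h_l(e_i)h_l(e_j)\}=l!\,c_{ij}^l$. Hence, for $l=2,3,4$ and $|t_j|\le1$,
$$\Big\|\sum_jw_jt_jh_l(e_j)\Big\|_2\le C\sigma^{l-2}s.\tag{A.6}$$

Put $\ell=\sum_jw_jb_je_j$. Cauchy–Schwarz gives $\operatorname{Var}\ell\le\gamma s$. Also $\gamma=\mathbb E(e_0\ell)\le(v\gamma s)^{1/2}$. Thus $\gamma\le vs$ and $\|\ell\|_2\le\sigma s$. Finally, expand
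$$K_3=\sum_jw_jh_3(e_j)-6\ell,$$
$$K_4=\sum_jw_j\{h_4(e_j)+6a_jh_2(e_j)\}+12\gamma-6v(G-v)-3(G-v)^2.$$
Together with (A.6), these give $\mathbb E|K_3|\le C\sigma s$ and $\mathbb E|K_4|\le C\sigma^2s$. ∎

*Proof of Theorem 4.* Honesty is immediate if $v=0$ or $s=0$. Otherwise, apply (F1) to $K_3$ and $K_4$, and use Lemma 4. With $c=(4C_0)^{-2}$, this gives
$$P(\Delta<c\eta^2s)\le2\eta\qquad\text{for all }\eta>0.\tag{A.7}$$
Put $\eta=(s/v)^{1/2}$ and $\eta_0=\alpha/6$.

Suppose first that $\eta\ge\eta_0$. By (A.7) at $\eta_0$, we have $\hat v\ge Lc\eta_0^4v$ outside an event of probability $\alpha/3$. For large $L$, this implies $z_\alpha^2\hat v\ge z_{\alpha/2}^2v$. The error probability is then at most $\alpha/3+\alpha/2$.

Suppose next that $\eta<\eta_0$. Chebyshev's inequality gives $P(|G-v|>\eta v)\le\eta^2\le\eta$. Combining this with (A.7), outside an event of probability $3\eta$ we have $|G|\ge(1-\eta)v$ and $\Delta\ge c\eta^4v$. Hence
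$$\hat v\ge v\big(1-\eta+\tfrac12Lc^{1/4}\eta\big).$$
The function $x\mapsto z_x^2$ is Lipschitz on $[\alpha/2,\alpha]$. For $L$ large enough, depending only on $\alpha$, it follows that $z_\alpha^2\hat v\ge z_{\alpha-3\eta}^2v$. The error probability is at most $3\eta+(\alpha-3\eta)=\alpha$.

Finally, suppose that $\sigma^2s/v^2\to0$. Then $\Delta/v\to0$ in probability by Lemma 4. Since $v\le\sigma^2$, we also have $s/v\to0$, and so $G/v\to1$ in probability. ∎

*Proof of Corollary 4.* By Cauchy–Schwarz, $\hat\theta-\theta-Z=\sum w_j\zeta_j$ has variance at most $\sqrt\kappa$. This is $o(v_0)$ because $\sigma^2\ge v_0$, so $v/v_0\to1$. The inequality $0\le B\le\sum w_j\zeta_j^2$ between quadratic forms gives $s\le\sqrt{2\kappa}$. Theorem 4 now yields $\hat v/v_0\to1$ in probability, and the conclusion follows. ∎

*Proof of Theorem 5.* Suppose that such intervals exist. Write $\tau=\tau_k$, take $\theta=0$, fix a small $\delta>0$, and put $m=\lceil2/(\delta\tau)^2\rceil$. Let $u_1,\dots,u_k$ be independent and uniform on the unit sphere of $\mathbb R^m$. With an independent $\xi\sim N(0,I_m)$, set
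$$\varepsilon_j=\sqrt\tau\,g+\sqrt{1-\tau}\,u_j^\top\xi.$$
Given the $u_j$, this vector is Gaussian with unit variances. The coverage under the mixture is therefore at least $1-\alpha$.

Put $\tau'=1-(1-\tau)\|\xi\|^2/m$, so that $\tau'/\tau$ converges weakly to $1+\delta g_0$, with $g_0$ standard normal. Given $(g,\xi)$, the $\varepsilon_j$ are independent copies of $\sqrt\tau g+\sqrt{1-\tau'}\,T$, where $T=\sqrt m\,u_{11}$.

The density of $T$ is $c_m(1-x^2/m)_+^{(m-3)/2}$, with $c_m=(2\pi)^{-1/2}\{1+O(1/m)\}$. On $|x|\le m^{1/4}$, its log ratio to the standard normal density is $O\{(1+x^4)/m\}$. Both laws have eighth moment at most $105$, so each puts mass at most $105/m^2$ outside this range. Their squared Hellinger distance is thus $O(m^{-2})$.

Since $k/m^2=O(k\tau^4)\to0$, we may, at a cost $o(1)$ in total variation, replace the errors by
$$\varepsilon_j=\sqrt\tau\,g+\sqrt{1-\tau'}\,g_j.$$
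Given $\tau'$, this differs from the equally correlated model at $\tau'$ only in the variance of the common term. When $|\tau'/\tau-1|\le1/2$, the two variances are within a factor of two, so the two laws are contiguous, uniformly in $\tau'$.

On this event, the interval therefore lies in $\bar X\pm\{1+o_p(1)\}z_\alpha\sqrt{\tau'}$, where $\bar X$ is the average of the $X_j$. Here we have used $k\tau\to\infty$, which also gives $\bar X=\sqrt\tau\{g+o_p(1)\}$. With $\Psi(x)=P(g^2\le z_\alpha^2x)$, the limit superior of the coverage is at most
$$\mathbb E\{\Psi(1+\delta g_0);\ |\delta g_0|\le\tfrac12\}+P(|\delta g_0|>\tfrac12).$$
Now $\Psi(1)=1-\alpha$, and $\Psi''$ is negative and bounded away from zero on $[1/2,3/2]$. The linear term in a Taylor expansion vanishes by symmetry. The bound is thus at most $1-\alpha-c_\alpha\delta^2+2e^{-1/(8\delta^2)}$ for some $c_\alpha>0$. This is below $1-\alpha$ for small $\delta$, a contradiction. ∎

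### A.4 No procedure is optimal at every dependence structure

Take $d=1$, $k=6$, $\alpha\le1/4$ and $(\sigma_1,\dots,\sigma_6)=(1,1,1,1,1,2)$. Let $\varepsilon_j=\sigma_ju_j^\top\xi$, where $\xi\sim N(0,I_2)$ and the $u_j$ are distinct unit vectors.

The only conic through the first five points $\sigma_ju_j$ is the unit circle, so no conic contains all six. Hence there are weights summing to one that annihilate all monomials of degree one and two at these points. For these weights $R=B=0$, and so $\rho(V)=0$.

Suppose that an honest procedure had size zero at all these $V$. It would satisfy $P_{\theta,V}\{a(X)=\theta\}\ge1/4$ for every $\theta$. Draw the $u_j$ independently and uniformly, so that $X$ has a Lebesgue density. The uncountably many disjoint sets $\{x:a(x)=\theta\}$ would then all have positive Lebesgue measure, which is impossible. ∎
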